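# The column generation bound for min-cut clustering with a limited number of clusters

Claude

*Autonomous unpublished manuscript*

We determine how well the linear programming master problem of Johnson, Mehrotra and Nemhauser bounds the cut when at most $K$ clusters may be formed. Edge costs are nonnegative, and clusters have an upper weight bound only. If a feasible cluster has at most $m$ nodes, a fractional solution can be rounded to $K+O(\log^2K)$ feasible clusters while the cut grows by a factor $O(\log\min\{m,K\})$. For each $m$ and $K\to\infty$, a factor $\Omega(\log m)$ is necessary on series-parallel graphs, even if $K+o(K)$ clusters are allowed. With $(1+\varepsilon)K+O(\log^2K)$ clusters and no bound on $m$, a factor $O(\log(1/\varepsilon))$ suffices and a factor $\Omega(\log\log(1/\varepsilon))$ is necessary.

*Key words:* Clustering, column generation, integrality gap, bin packing, diamond graph.

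## 1. Introduction and formulation

Given an undirected graph $G(V,E)$ with edge costs $c_e\ge0$, a capacity $b$ and node weights $0<w_v\le b$, call $S\subseteq V$ a *feasible cluster* if $w(S)=\sum_{v\in S}w_v\le b$. A partition $\Gamma$ of $V$ is *feasible* if all its clusters are, and $\mathrm{cut}(\Gamma)$ is the cost of the edges joining different clusters. For an integer $K\ge2$, *min-cut clustering* asks for a feasible partition with at most $K$ clusters and minimum cut. Throughout, $m\ge2$ is an upper bound on the number of nodes in a feasible cluster.

Johnson, Mehrotra and Nemhauser [11] proposed to attack this problem by column generation. Their master linear program, LPMP, has one variable for each nonempty feasible cluster:

$$\text{Max}\ \sum_S c(E(S))\,\lambda_S, \tag{1}$$

$$\sum_{S\ni v}\lambda_S=1,\quad v\in V, \tag{2}$$

$$\sum_S\lambda_S\le K,\qquad \lambda\ge0. \tag{3}$$

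Here $E(S)$ is the set of edges inside $S$. In [11], constraint (3) is an equation. This does not affect our results: the upper bounds hold for every rational solution of (2)–(3), and the solutions used in the lower bound satisfy the equation.

For such a solution, put

$$d(u,v)=\sum_{S\ni u,\ S\not\ni v}\lambda_S,\qquad z=\sum_{(u,v)\in E}c_{uv}\,d(u,v).$$

By (2), $2d(u,v)$ is the total value of the clusters containing exactly one of $u$ and $v$, so $d$ is a semimetric. The *fractional cut* $z$ equals $c(E)$ minus the objective (1).

LPMP had an integral optimum in ten of the twelve compiler design problems of [11], but the number of clusters was free in those problems. For fixed $K$, the evidence given there is one example on complete graphs. We ask how strong LPMP is when (3) matters.

Some extra clusters must be allowed. Constraints (2)–(3) form a bin packing relaxation, which can be feasible when no packing into $K$ bins exists [13]. On the other hand, $2K$ clusters and a cut of $2z$ are easy to obtain (Lemma 1). Thus the cut alone can be rounded within a factor of 2, and the packing alone within an additive $O(\log^2K)$ [12]. It is natural to expect that both can be done at once, perhaps with a larger constant. We show that this is false, and we find the correct factor.

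* There is a feasible partition with at most $K+O(\log^2K)$ clusters and cut $O(\log m)\,z$. On forests the cut is at most $3z$ (Theorem 4).
* For $0<\varepsilon\le\frac12$, there is a feasible partition with at most $(1+\varepsilon)K+O(\log^2K)$ clusters and cut $O(\log(1/\varepsilon))\,z$ (Theorem 6).
* For every large $m$ there are an $\varepsilon>0$ and series-parallel instances with unit costs and arbitrarily large $K$ in which every feasible partition with at most $(1+\varepsilon)K$ clusters has cut $\Omega(\log m)\,z$ (Theorem 9).

All implied constants are absolute. These are statements about the quality of the bound. They are not polynomial-time approximation algorithms, since they start from a solution of LPMP.

Mehrotra and Trick [20] developed the column generation approach further. Set partitioning relaxations have been analyzed for correlation clustering [4] and its capacitated version [19], where the number of clusters is free. When that number is limited, the roundings of Even et al. [5], Krauthgamer et al. [15] and Bansal et al. [2] lose a factor of at least 2 in the capacity. For unit weights, Lee [17] obtains an $O(\log b)$ approximation with exact capacities and a free number of clusters. Andreev and Räcke [1] and Feldmann and Foschini [7] use $K$ clusters of capacity $(1+\varepsilon)b$, the latter with a cut within $O(\log|V|)$ of the integer optimum. We know of no earlier analysis of LPMP with exact capacities and a nearly exact number of clusters.

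The proofs use several known tools. The upper bounds combine the rounding of Kleinberg and Tardos [14], the grouping method of Karmarkar and Karp [12], tree embeddings [6, 9], and an algorithm of Berger et al. [3] for memoryless worker-task assignment. Lower bounds for that assignment problem appear in [3] and in Kuszmaul [16]; we do not use them. Our lower bound uses the diamond graphs, which are known to embed badly into trees [10], and a level-by-level count in the spirit of coarse differentiation [18].

In the next section we reduce the rounding to a problem about fractional packings. Section 3 proves the upper bounds, and Section 4 proves the lower bound.

## 2. Decomposition and packing

In Sections 2 and 3 we fix a rational solution $\lambda$ of (2)–(3). Note that $w(V)=\sum_S\lambda_Sw(S)\le Kb$.

### 2.1. Regions

**Lemma 1.** *There is a feasible partition $\mathcal A$ with at most $2K$ clusters and $\mathrm{cut}(\mathcal A)\le2z$.*

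**Proof.** Following [14], draw clusters independently with probabilities proportional to $\lambda$, and give each node to the first one that contains it. Nodes $u$ and $v$ are separated with probability $2d(u,v)/(1+d(u,v))\le2d(u,v)$. Take an outcome with cut at most $2z$, and merge clusters as long as feasibility permits. Any two remaining clusters together weigh more than $b$, so there are at most $2K$ of them. □

We fix $\mathcal A$ and call its members *regions*. A region has weight at most $b$ and at most $m$ nodes. We will split the regions into parts that pack better.

### 2.2. Fractional packing

A *profile* is a nonnegative function $h$ on $(0,b]$ with finite support, read as $h(s)$ items of size $s$. A *pattern* is an integer profile $a$ with $\sum_s s\,a(s)\le b$. The Gilmore–Gomory bound [8] is

$$\tau(h)=\min\Big\{\sum_a y_a:\ \sum_a y_a\,a\ge h,\ y\ge0\Big\},$$

where $a$ ranges over the patterns. We use four standard facts.

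(i) The function $\tau$ is subadditive and positively homogeneous.

(ii) One item of size $s$ has $\tau\le1/\lfloor b/s\rfloor\le2s/b$.

(iii) If, for every $s$, the profile $h'$ has no more items of size at least $s$ than $h$ has, then $\tau(h')\le\tau(h)$. Indeed, the items of $h'$ can be matched fractionally to items of $h$ that are no smaller, and substituted for them in the patterns.

(iv) An integer profile $h$ can be packed into $\tau(h)+O(\log^2(\tau(h)+2))$ bins of capacity $b$ [12].

A *mixed partition* $x$ gives, for each region $A$, a probability distribution $(x_{A,\Pi})$ on the partitions $\Pi$ of $A$. It defines a random partition of $V$. Its *cost* is the expected cut, and its *profile* gives the expected number of parts of each weight. Both are affine functions of $x$.

**Lemma 2.** *Suppose that a mixed partition has a profile $h$ with $\tau(h)\le K'$, where $K\le K'\le2K$. Then there is a feasible partition with at most $K'+O(\log^2K)$ clusters whose cut is at most the cost of the mixed partition.*

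**Proof.** Scale so that $b=1$. For $0<s\le1$, let $\nu(s)$ be the expected number of parts of weight at least $s$, and let $M(s)$ be their expected total weight. Checking one part at a time gives

$$\nu(s)=\frac{M(s)}s-\int_s^1\frac{M(t)}{t^2}\,dt. \tag{4}$$

Call a region *undecided* if its distribution is not concentrated on one partition, and suppose that $r\ge2$ regions are undecided. List the triples $(A,\Pi,X)$ with $A$ undecided, $x_{A,\Pi}>0$ and $X\in\Pi$, in nonincreasing order of $w(X)$. The *mass* of a triple is $x_{A,\Pi}w(X)\le1$, and the total mass is at most $r$. Divide the list into consecutive groups, closing a group as soon as its mass reaches 4. There are at most $r/4+1$ groups, each of mass less than 5.

Now minimize the cost over nonnegative values of the listed variables $x_{A,\Pi}$. Require that the variables of each region sum to 1 and that each group keeps its mass. An optimal vertex has at most $r+r/4+1$ positive variables, so at most $r/4+1\le3r/4$ regions remain undecided. The cost has not increased. The triples with $w(X)\ge s$ consist of some whole groups and a portion of one more, so $M(s)$ has changed by less than 5.

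After $O(\log K)$ repetitions, at most one region is undecided. Give it the cheapest partition in its support, which changes $M(s)$ by at most 1. We now have a partition of $V$ whose cut is at most the original cost. Every $M(s)$ has changed by at most $\gamma=O(\log K)$ in total. By (4), $\nu(s)$ has increased by at most $2\gamma/s$.

Let $h'$ have $4\gamma2^j$ items of size $2^{-j}$ for $j=0,\dots,\lfloor\log_2K\rfloor$. Then $\tau(h')=O(\log^2K)$. For $1/K\le s\le1$, the profile $h'$ has at least $2\gamma/s$ items of size at least $s$. By (i) and (iii), the parts of weight at least $1/K$ have $\tau\le\tau(h)+\tau(h')$. By (iv), they fit into $K'+O(\log^2K)$ bins.

Add the remaining parts one at a time, opening a new bin only when a part fits nowhere. If a new bin is ever opened, then in the end all bins but one have load above $1-1/K$. In that case there are at most $K/(1-1/K)+1\le K+3$ bins. The bins are the required clusters, since merging parts does not increase the cut. □

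## 3. Rounding the master problem

### 3.1. Labelings

Let $N$ be a positive integer such that every $N\lambda_S$ is an integer. Form a list $P$ with $N\lambda_S$ entries for each cluster $S$. Write $S_p$ for the cluster of entry $p$, and let $P_v=\{p\in P:v\in S_p\}$. Then

$$|P|\le NK,\qquad |P_v|=N,\qquad |P_u\setminus P_v|=N\,d(u,v). \tag{5}$$

A *labeling* gives each node $v$ a matching between $P_v$ and $[N]=\{1,\dots,N\}$. The *label of $v$ at $j\in[N]$* is the entry matched to $j$, or $*$ if there is none. The labeling has *deficiency* $\varepsilon$ if every matching has at least $(1-\varepsilon)N$ pairs. Let $\Delta(u,v)$ be the fraction of indices $j$ at which $u$ and $v$ have different labels. It satisfies the triangle inequality.

**Lemma 3.** *A labeling with deficiency $\varepsilon\in[0,\frac12]$ yields a feasible partition with at most $(1+2\varepsilon)K+O(\log^2K)$ clusters and cut at most*

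$$2z+\sum_{A\in\mathcal A}\ \sum_{(u,v)\in E(A)}c_{uv}\,\Delta(u,v). \tag{6}$$

**Proof.** For each region $A$, choose $j\in[N]$ uniformly and split $A$ according to the labels at $j$. By Lemma 1, this mixed partition has cost at most (6).

Let $X(A,j,p)$ be the set of nodes of $A$ with label $p$ at $j$. Fix $p\in P$. A node matches $p$ at most once, and only if it belongs to $S_p$. Hence the sets $X(A,j,p)$, over all $A$ and $j$, are disjoint subsets of $S_p$, and the weights of the nonempty ones form a pattern. Giving each of these $|P|$ patterns the value $1/N$ covers all parts with a label in $P$, at a total value of at most $K$.

The parts with label $*$ have expected total weight at most $\varepsilon w(V)\le\varepsilon Kb$. By (i) and (ii), they add at most $2\varepsilon K$ to $\tau$. Now apply Lemma 2. □

### 3.2. Labeling along a tree

We use the following consequence of [6] and of the removal of Steiner points in [9]. Let $d$ be a semimetric on at most $m$ points, and let the pairs have costs $c_{uv}\ge0$. Then there is a tree $T$ on the same points with

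$$\sum c_{uv}\,d_T(u,v)\le O(\log m)\sum c_{uv}\,d(u,v), \tag{7}$$

where $d_T(u,v)$ is the sum of $d$ over the edges of the $u$–$v$ path in $T$. The edges of $T$ need not be edges of $G$.

**Theorem 4.** *There is a feasible partition with at most $K+O(\log^2K)$ clusters and cut $O(\log m)\,z$. If $G$ is a forest, the cut can be taken to be at most $3z$.*

**Proof.** In each region, take a tree satisfying (7) and root it. Give the root any perfect matching. If $v$ is a child of $u$, match the entries of $P_u\cap P_v$ as they are matched at $u$. Match the entries of $P_v\setminus P_u$ arbitrarily to the remaining indices. By (5), this matching is perfect and $\Delta(u,v)=d(u,v)$.

The labeling has deficiency 0, and $\Delta\le d_T$ within each region. Lemma 3 and (7) give the first claim. If $G$ is a forest, choose the tree of each region $A$ to contain $E(A)$. Then (6) is at most $3z$. □

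### 3.3. Labeling by hashing

To remove the dependence on $m$, we run the balls-to-bins algorithm of Berger et al. [3] and stop it early. The next lemma is their analysis, adapted to our setting.

**Lemma 5.** *Let $t\ge1$ be an integer. If $N$ is chosen large enough, there is a labeling with deficiency $(3/4)^t$ and $\Delta\le4t\,d$.*

**Proof.** Fix linear orders on $P$ and $[N]$. For $i=0,\dots,t-1$, let $r_i=(3/4)^iN$. In round $i$, place every element of $P$ and of $[N]$ independently and uniformly in one of $\lceil r_i\rceil$ buckets. All nodes use the same placements.

Node $v$ starts with the elements of $P_v$ and $[N]$ available. In each round, every bucket that holds both an available entry and an available index matches the first such entry to the first such index. Matched elements become unavailable.

Suppose that two runs enter a round with the same available elements, except that one run has one extra element. There are three cases.

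(a) The extra element stays unmatched, and no pair changes.

(b) It displaces an element of its own kind from a pair, and that element stays available.

(c) It forms a pair in a bucket that had none, and its partner becomes unavailable.

In each case the runs leave the round differing in one available element, and at most two indices are treated differently during the round. Hence adding or deleting one starting entry changes at most $2t$ labels. By (5), we can pass from $P_u$ to $P_v$ in $2N\,d(u,v)$ such steps. Thus $\Delta\le4t\,d$ for all placements.

It remains to bound the deficiency. Fix $v$, and suppose that $a\le r_i$ entries and $a$ indices are available before round $i$. We claim that at most $r_{i+1}$ of each remain afterwards, with probability tending to 1 as $N\to\infty$. We may assume that $a>\frac34r_i$. With $B=\lceil r_i\rceil$, the expected number of new pairs is

$$B\big(1-(1-1/B)^a\big)^2\ge B\big(1-e^{-a/B}\big)^2\ge0.27\,r_i$$

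for large $N$, because $(1-e^{-3/4})^2>0.278$. Moving one of the $2a$ available elements changes the number of pairs by at most 1. By the bounded differences inequality, at least $r_i/4$ pairs are formed with probability tending to 1. This proves the claim, and a union bound over the nodes and rounds completes the proof. □

**Theorem 6.** *For $0<\varepsilon\le\frac12$, there is a feasible partition with at most $(1+\varepsilon)K+O(\log^2K)$ clusters and cut at most*

$$\big(2+4\lceil\log_{4/3}(2/\varepsilon)\rceil\big)\,z.$$

**Proof.** Take $t=\lceil\log_{4/3}(2/\varepsilon)\rceil$ in Lemma 5. The deficiency is at most $\varepsilon/2$, and Lemma 3 applies. □

Taking $\varepsilon=1/K$ and comparing with Theorem 4 gives the following result.

**Corollary 7.** *There is a feasible partition with at most $K+O(\log^2K)$ clusters and cut $O(\log\min\{m,K\})\,z$.* □

## 4. A matching lower bound

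The roundings above break the columns of LPMP into parts, tile the graph with the parts, and reassemble the columns to obtain a packing. We first show that this can require a logarithmic increase in the cut. We then choose weights that force every nearly optimal packing to reassemble the columns.

### 4.1. Diamond graphs

Let $D_0$ consist of a single arc $(s,t)$. To obtain $D_\ell$, replace each arc of $D_{\ell-1}$ by two directed paths of length two. The four nodes involved form a *square of level $\ell$*. Its *ends* are the tail and head of the old arc, and its two new *middle nodes* are called left and right. There are $4^{\ell-1}$ squares of level $\ell$. The directions serve only for bookkeeping.

Fix $L\ge1$. Let $U$ be the node set of $D_L$ and let $n=|U|=(2\cdot4^L+4)/3$, so that $2^L\le n\le4^L$. For $X\subseteq U$, let $\delta_\ell(X)$ be the number of arcs of $D_\ell$ with exactly one end in $X$.

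Call $X$ *stray* at a square if the two ends are on the same side of $X$ and some middle node is on the other side. In that case $X$ cuts at least two arcs of the square. If $X$ separates the ends, it cuts exactly two. Therefore

$$\delta_\ell(X)\ge2\delta_{\ell-1}(X)+2\,|\{\text{squares of level }\ell\text{ at which }X\text{ is stray}\}|. \tag{8}$$

For each $\xi\in\{0,1\}^L$ we define two subsets $S_\xi$ and $T_\xi$ of $U$, called *templates*. The set $S_\xi$ contains $s$ but not $t$, and $T_\xi$ contains $t$ but not $s$. Membership of the middle nodes of a square of level $\ell$ is decided as follows.

* If the two ends are on the same side of the template, the middle nodes go on that side.
* If $S_\xi$ separates the ends, it contains both middle nodes when $\xi_\ell=1$, and neither when $\xi_\ell=0$.
* If $T_\xi$ separates the ends, it contains only the left node when $\xi_\ell=1$, and only the right node when $\xi_\ell=0$.

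By induction, every template cuts exactly $2^\ell$ arcs of $D_\ell$. These arcs all leave $S_\xi$, and they all enter $T_\xi$. No template is stray at any square.

Every node lies in exactly $2^L$ of the $2^{L+1}$ templates. To see this, choose $\xi$ uniformly. The bit $\xi_\ell$ is independent of the membership of the nodes of $D_{\ell-1}$. So, for either kind of template, the probability of containing a middle node is the average of the probabilities for the two ends. The identity $\Pr(v\in S_\xi)+\Pr(v\in T_\xi)=1$ holds for $s$ and $t$, and hence for all $v$.

For a square $q$ and $X\subseteq U$, define

$$H_q(X)=\big(\mathbf 1_X(\text{tail})-\mathbf 1_X(\text{head})\big)\,\eta,$$

where $\eta=1$ if the two middle nodes are on the same side of $X$, and $\eta=-1$ otherwise. Complementing $X$ changes the sign of $H_q(X)$. However, *every* template $Y$, of either kind, has $H_q(Y)=1$ whenever it separates the ends of $q$. Hence

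$$\sum_{q\text{ of level }\ell}H_q(Y)=2^{\ell-1}. \tag{9}$$

This imbalance forces stray parts at every level.

**Lemma 8.** *Let $\mathcal X$ be a finite list of subsets of $U$ with the following two properties.*

(a) *It can be divided into partitions of $U$.*

(b) *It can also be divided into $k$ partitions of templates and a remainder in which each node occurs at most $k/2^{L+1}$ times.*

*Then $\sum_{X\in\mathcal X}\delta_L(X)\ge kL2^L/8$.*

**Proof.** Let $Y$ be $U$ or a template, let $\Pi$ be a partition of $Y$, and let $q$ be a square. We first show that

$$\Big|\sum_{X\in\Pi}H_q(X)-H_q(Y)\Big|\le2\,|\{X\in\Pi:X\text{ is stray at }q\}|. \tag{10}$$

Only sets containing exactly one end of $q$ contribute to the left side. At most two of the sets in $\Pi$ and $Y$, counted together, are of this kind. So the left side is at most 2, and it suffices to show that it vanishes when no part is stray. In that case, every part containing a middle node also contains an end.

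If $Y$ contains no end, all terms are zero. If $Y$ contains one end, the part containing that end agrees with $Y$ on the square, and the other parts contribute zero. If $Y$ contains both ends, then it contains the whole square and $H_q(Y)=0$. Either the ends lie in one part and all terms are zero, or they lie in two parts that are complementary on the square, and their terms cancel. This proves (10).

Let $\sigma_q$ be the number of members of $\mathcal X$ that are stray at $q$. Since $H_q(U)=0$, property (a) and (10) give

$$\sum_{X\in\mathcal X}H_q(X)\le2\sigma_q.$$

Let $Y_1,\dots,Y_k$ be the templates in (b). At most $k/2^L$ members of the remainder contain an end of $q$. So (b) and (10) give

$$\sum_{X\in\mathcal X}H_q(X)\ge\sum_{i=1}^kH_q(Y_i)-2\sigma_q-k/2^L.$$

Combining these inequalities, summing over level $\ell$ and using (9), we get

$$4\sum_{q\text{ of level }\ell}\sigma_q\ \ge\ k2^{\ell-1}-k4^{\ell-1}2^{-L}\ \ge\ k2^{\ell-2}.$$

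Put $F_\ell=2^{-\ell}\sum_{X\in\mathcal X}\delta_\ell(X)$. By (8), $F_\ell\ge F_{\ell-1}+k/8$ for $\ell=1,\dots,L$. Hence $F_L\ge kL/8$. □

### 4.2. The instances

**Theorem 9.** *Let $L\ge1$, let $n=(2\cdot4^L+4)/3$, and put $\varepsilon_L=(2n+2)^{-n-4}$. For every positive multiple $K$ of $2^{L+1}$, there is an instance on a series-parallel graph, with unit costs and integer weights, that has the following properties.*

(a) *Every feasible cluster has at most $2n+1\le4^{L+1}$ nodes.*

(b) *A feasible partition with $K$ clusters exists.*

(c) *LPMP has a solution with $\sum_S\lambda_S=K$ and $z=K2^{L-1}$.*

(d) *Every feasible partition with at most $(1+\varepsilon_L)K$ clusters has cut at least $Lz/16$.*

**Proof.** Number the nodes of $U$ as $v_1,\dots,v_n$, and set

$$Q=2^{n+1},\qquad w(v_i)=Q+2^i,\qquad b=2(n+1)Q.$$

Since $\sum_i2^i<Q$, every $Y\subseteq U$ has $w(Y)<(|Y|+1)Q\le b/2$.

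The graph consists of $K/2$ disjoint copies of $D_L$ and $K$ isolated nodes, called *anchors*. Each template $Y$ has $K/2^{L+1}$ anchors, each of weight $b-w(Y)>b/2$. Every node weighs more than $Q$, which gives (a).

Each $v_i$ has $K/2$ copies and lies in the templates of exactly $K/2$ anchors. We can therefore give every anchor one copy of each node of its template, which gives (b).

For each anchor and each copy of $D_L$, form the cluster consisting of the anchor and its template in that copy. Give this cluster the value $2/K$. Each of these clusters has weight $b$, the values satisfy (2), and they sum to $K$. Each cluster cuts $2^L$ edges, so $z=\frac12K2^L$. This gives (c).

For (d), let $\Gamma$ be a feasible partition with at most $(1+\varepsilon_L)K$ clusters. No two anchors share a cluster, so at most $\varepsilon_LK$ clusters have no anchor. If a cluster contains $a_i$ copies of $v_i$, call

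$$(a_1+\dots+a_n,\ a_n,\ a_{n-1},\ \dots,\ a_1)$$

its *signature*. The *target* of a cluster with an anchor is the signature of the anchor's template. The target of any other cluster is zero. The signatures and the targets have the same sum, namely $\frac K2(n,1,\dots,1)$.

We claim that the signature of a cluster with an anchor is lexicographically at most its target. Let $Y$ be the template. Feasibility means that $\sum_ia_iw(v_i)\le w(Y)$. If $\sum_i a_i>|Y|$, the left side is at least $(|Y|+1)Q>w(Y)$. If $\sum_i a_i=|Y|$ and the first difference is an excess in $a_i$, the left side exceeds $w(Y)$ by at least $2^i-\sum_{j<i}2^j>0$. This proves the claim.

Let $B_j$ count the clusters that have no anchor or differ from their target in one of the first $j$ coordinates. Consider coordinate $j+1$. By the claim, a cluster not counted in $B_j$ does not exceed its target there, and the $B_{j+1}-B_j$ newly counted clusters each fall short by at least 1. Each of the $B_j$ clusters already counted exceeds its target by at most $2n+1$. Since the sums agree, $B_{j+1}\le(2n+2)B_j$. Hence

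$$B:=B_{n+1}\le(2n+2)^{n+1}\varepsilon_LK=K/(2n+2)^3.$$

The other clusters contain an anchor, exactly one copy of each node of its template, and nothing else. Their number is $k\ge K-B\ge K/2$.

Let $\mathcal X$ list the nonempty intersections of the clusters with the copies of $D_L$, regarded as subsets of $U$. Grouped by copy, they form partitions of $U$. Grouped by cluster, they form $k$ partitions of templates and a remainder. Since $2^{L+2}\le4n\le(2n+2)^2$, the number of occurrences of a node in the remainder is at most

$$(2n+1)B\le K/(2n+2)^2\le K/2^{L+2}\le k/2^{L+1}.$$

Lemma 8 now gives

$$\mathrm{cut}(\Gamma)=\tfrac12\sum_{X\in\mathcal X}\delta_L(X)\ge\frac{KL2^L}{32}=\frac{Lz}{16}.\qquad\square$$

### 4.3. The asymptotic gap

Let $\alpha(m)$ be the infimum of the factors by which $z$ must be multiplied to guarantee a feasible partition with $K+o(K)$ clusters, over all instances whose feasible clusters have at most $m$ nodes. Define $\beta(\varepsilon)$ in the same way for $(1+\varepsilon)K+o(K)$ clusters and no bound on $m$. The term $o(K)$ may depend on $m$ or on $\varepsilon$, respectively.

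**Corollary 10.** *As $m\to\infty$ and $\varepsilon\to0$,*

$$\alpha(m)=\Theta(\log m),\qquad \Omega(\log\log(1/\varepsilon))\le\beta(\varepsilon)\le O(\log(1/\varepsilon)).$$

*The lower bounds hold on series-parallel graphs with unit costs.*

**Proof.** The upper bounds are Theorems 4 and 6. For $\alpha(m)$, apply Theorem 9 with $L=\lfloor\log_4m\rfloor-1$ and let $K\to\infty$. For $\beta(\varepsilon)$, take the largest $L$ with $\varepsilon_L\ge2\varepsilon$, and note that $\log(1/\varepsilon_L)=O(L4^L)$. □

The gap is also unbounded for unit weights and $|V|=Kb$, the setting of the example in [11]. In Theorem 9, replace each node $v$ by a path of $w_v$ nodes of unit weight, attach the old edges to one node of the path, and give the path edges a cost above $Lz$. The fractional solution carries over. A partition that cuts a path edge has cut above $Lz$, and any other partition comes from the original instance. Since $\log b=O(4^L)$, the factor needed with $K+o(K)$ clusters is $\Omega(\log\log b)$. By Theorem 4, it is $O(\log b)$.

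We have thus determined the order of the gap as a function of $m$. Its order as a function of $\varepsilon$, and as a function of $b$ for unit weights, remains open between the two bounds given.
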